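\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lmma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\FH}{\mathcal{F}^{H}_{M}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact Posterior Contraction Rates for\\ Bayesian Local Extrema Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression on $[0,1]$ when the curve has at most $H$ interior local extrema and is given the local extrema spline prior of Wheeler, Dunson and Herring, who proved posterior consistency. We show that the same prior contracts at the rate $(\log n/n)^{s/(2s+1)}$ at every such curve of H\"older smoothness $s$. This holds for any design, for all $s$ from one to the spline order plus one, and in the presence of flat regions or degenerate extrema. For regular designs we also find the exact worst-case rate. It is within a logarithmic factor of the minimax rate if and only if $H\le s+1/(2s)$, and equals $n^{-(2s+1)/(2s+2H+4)}$ otherwise. The loss is caused by the truncation of one hyperprior. Without the truncation, the exact rate is $(\log n/n)^{s/(2s+1)}$ over Besov balls for every $H$, and $(\log n/n)^{1/3}$ under the shape constraint alone.
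\end{abstract}

\section{Introduction}

This paper concerns the accuracy of Bayesian estimation of a regression function $f_0:[0,1]\to\mathbb{R}$ that changes direction at most $H$ times. Wheeler et al.\ (2016) write the derivative of the curve as a polynomial with $H$ real zeros times a spline with nonnegative B-spline coefficients, and draw the knots from a branching process on the dyadic points. Their Theorem 1 states that these local extrema splines are dense in the constrained class. Their main result, Theorem 2, states that the posterior is consistent when $f_0$ is continuously differentiable. We replace density by approximation of the full unconstrained order, and consistency by contraction rates with matching lower bounds.

We know of no earlier rate for this prior. For monotone regression, Chakraborty and Ghosal (2021) obtain the rate $n^{-1/3}$ in $L_1$, and $(\log n/n)^{1/3}$ in empirical $L_2$, by projecting an unconstrained posterior onto the constraint; the projection inherits the unconstrained rate. Han (2021) gives oracle rates for hierarchical priors in isotonic and convex regression. For splines with constrained coefficients, Shen and Ghosal (2015) and Cao et al.\ (2025) obtain rates that adapt to higher smoothness when the truth satisfies the constraint strictly. For curves with several extrema, Li et al.\ (2024) study the posterior of the location of an extremum under a Gaussian process, and Price et al.\ (2025) analyse a correctly specified finite-dimensional model built from diffeomorphisms.

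Two difficulties arise when the constraint is not strict. First, de Boor and Daniel (1974) showed that splines with nonnegative coefficients on a given mesh may approximate a smooth nonnegative function only to second order, whatever their degree. Results on monotone free-knot splines, such as those of Leviatan and Shadrin (1997), restrict neither the coefficients nor the knots in the way needed here. Second, the spline has to approximate $f_0'$ divided by a polynomial that vanishes at the change points. This quotient can be unbounded, and it is very large when change points are close together.

We show that the dyadic tree removes the first difficulty at the price of a constant factor in the number of knots. The second difficulty is harmless for each fixed curve, but not uniformly. Wheeler et al.\ (2016) bound the rate parameter of their exponential coefficients away from zero in order to prove consistency. We determine exactly when this truncation slows the posterior and by how much, and we show that it is not needed.

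\section{Model}

\subsection{Local Extrema Spline Construction}

Fix integers $H\ge0$ and $j\ge1$, a real number $M\neq0$, and $a<0$, $b>1$. For $\alpha\in[a,b]^H$ let $G_\alpha(x)=M\prod_{h=1}^H(x-\alpha_h)$. A dyadic interval of depth $N$ has the form $[i2^{-N},(i+1)2^{-N}]$. A tree is a finite family of dyadic subintervals of $[0,1]$ that contains $[0,1]$ and the parent of each of its other members. Its depth is the largest depth of a member, and its knots are the midpoints of its $K$ members. Adding end knots of multiplicity $j$ gives B-splines $B_1,\dots,B_{K+j}$ of order $j$, that is, of degree $j-1$. A local extrema spline is a function
\begin{equation}\label{lx}
f(x)=\beta_0+\int_0^xG_\alpha(\xi)S(\xi)\,d\xi,\qquad S=\sum_{k=1}^{K+j}\beta_kB_k,\qquad \beta_k\ge0\quad(k\ge1).
\end{equation}
We write $|\beta|_1=\sum_{k\ge1}\beta_k$.

Let $\FH$ be the set of functions on $[0,1]$ that, for some $\alpha$, are nondecreasing on every interval where $G_\alpha\ge0$ and nonincreasing on every interval where $G_\alpha\le0$. It contains every function with fewer than $H$ changes of direction, and those with $H$ changes whose orientation agrees with the sign of $M$. It therefore contains every curve covered by the consistency theorem of Wheeler et al.\ (2016). We may move each $\alpha_h\le0$ and each coincident pair to $a$, and each $\alpha_h\ge1$ to $b$. The $\alpha_h$ left in $(0,1)$ are then distinct, and we call their set $Z$ a change point set of the function.

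Throughout, $1\le s\le j+1$ and $r=s-1$. For $1\le p\le\infty$ and an interval $I$ put
\[
\|g\|_{r,p,I}=\|g\|_{L_p(I)}+\sup_{0<t\le1}t^{-r}\inf_{u\in W^j_p(I)}\big\{\|g-u\|_{L_p(I)}+t^j\|u^{(j)}\|_{L_p(I)}\big\}.
\]
For $sp>1$, let $\mathcal B^s_p(L)$ consist of the absolutely continuous $f$ with $|f(0)|\le L$ and $\|f'\|_{r,p,[0,1]}\le L$. The infimum above is equivalent to the $j$th modulus of smoothness (DeVore and Lorentz, 1993, Ch.~6, Theorem 2.4). Hence $\mathcal B^s_p(L)$ is a ball of the Besov space $B^s_{p,\infty}$ when $1<s<j+1$, and it contains a ball of the Sobolev space $W^s_p$ when $s$ is an integer.

For $s>1$ write $r=\ell+\theta$, with $\ell$ an integer and $0<\theta\le1$; for $s=1$ put $\ell=\theta=0$. The H\"older ball $\mathcal C^s(L)$ consists of the $f$ whose derivatives of orders $0,\dots,\ell+1$ are continuous and bounded by $L$, with $|f^{(\ell+1)}(x)-f^{(\ell+1)}(y)|\le L|x-y|^\theta$. It lies in $\mathcal B^s_p(CL)$ for a constant $C$. For an integer $0\le q\le H$ and $\Delta>0$, let $\mathcal C^s_q(L,\Delta)$ be the set of $f\in\FH\cap\mathcal C^s(L)$ having a change point set with at most $q$ points in any interval of length $\Delta$. The choice $q=H$ gives all of $\FH\cap\mathcal C^s(L)$. Each single member of that set lies in $\mathcal C^s_q(L,\Delta)$ for some $q\le1$ and some $\Delta$.

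\begin{thm}\label{t1}
For every $f_0\in\FH\cap\mathcal B^s_p(L)$ and $m\ge2$ there is a local extrema spline $F$, with $K\le Cm$, depth at most $C\log m$ and $|\beta|_1\le m^C$, such that
\[
\|f_0-F\|_\infty\le Cm^{-s}.
\]
If $f_0\in\mathcal C^s_q(L,\Delta)$ with $q\le s$, one can also require $|\beta|_1\le Cm\log m$. In each case $C$ depends only on $j,H,M,a,b$ and the parameters of the class.
\end{thm}

The order $m^{-s}$ is that of unconstrained splines with $m$ free knots. No lower bound on $|f_0'|$ is assumed, and the first statement needs no separation between change points.

\subsection{Infill Process Prior}

The prior $\Pi$ is that of Wheeler et al.\ (2016). The tree starts from $[0,1]$, and a member of depth $N$ acquires each of its two halves independently with probability $2^{-N-1}$. Given the tree and $(\pi,\lambda)$, the coefficients are independent, with
\[
\beta_k\sim\pi\,\delta_0+(1-\pi)\,\mathrm{Exp}(\lambda)\qquad(k\ge1).
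\]
Here $\pi$ has a beta distribution, and the rate $\lambda$ has a gamma distribution truncated to $(\lambda_0,\infty)$. The intercept is normal. The $\alpha_h$ are independent, with a density bounded below on $[a,b]$, for instance a truncated normal density. The original prior has $\lambda_0>0$; we also consider $\lambda_0=0$.

The data are $y_i=f_0(x_i)+\sigma_0\xi_i$ $(i=1,\dots,n)$, with $x_i\in[0,1]$ and independent standard normal $\xi_i$. The prior on $\sigma$ is independent of $f$ and has a density bounded below near $\sigma_0$. This is a quantitative form of the support condition used for consistency, and gamma and inverse gamma priors satisfy it. No part of the prior depends on $n$, $s$ or $p$.

\subsection{Prior Properties}

The prior cost of a spline is governed by its number of knots and, if $\lambda_0>0$, by the sum of its coefficients.

\begin{lmma}\label{l1}
\textup{(i)} There is $c>0$ with $\Pi(K\ge k)\le\exp(-ck\log k)$ for all large $k$.

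\textup{(ii)} If $\lambda_0>0$, then $\Pi(|\beta|_1\ge t)\le C\exp(-\lambda_0t/2)$ for all $t$.

\textup{(iii)} Let $F$ be a local extrema spline with $K$ knots, depth at most $C_1\log n$, $|\beta_0|\le C_1$ and $|\beta|_1\le n^{C_1}$. For large $n$, with $C$ depending only on $C_1$ and the prior,
\[
\Pi(\|f-F\|_\infty\le1/n)\ge\exp(-CK\log n-\lambda_0|\beta|_1).
\]
\end{lmma}

Let $Q_n$ be the empirical distribution of the design and $\|\cdot\|_n$ the norm of $L_2(Q_n)$. Call the design \emph{regular} if there is $C_0$ such that $|I|/C_0\le Q_n(I)\le C_0|I|$ for all intervals $I\subset[0,1]$ of length $|I|\ge C_0\log n/n$. We say that the posterior \emph{contracts at rate $\eps_n$} over a class $\mathcal C$ if there are $A,c>0$ such that, for all large $n$,
\begin{equation}\label{upper}
\sup_{f_0\in\mathcal C}E_{f_0}\Pi\big(\|f-f_0\|_n+|\sigma-\sigma_0|>A\eps_n\mid Y\big)\le\exp(-cn\eps_n^2).
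\end{equation}
The rate is \emph{exact} if, in addition, there are $c'>0$ and $f_{0,n}\in\mathcal C$ with
\begin{equation}\label{lower}
E_{f_{0,n}}\Pi\big(\|f-f_{0,n}\|_n\le c'\eps_n\mid Y\big)\to0 .
\end{equation}
Write $\eps_n(s)=(\log n/n)^{s/(2s+1)}$.

\begin{thm}\label{t2}
Let $\lambda_0>0$, $1\le s\le j+1$ and $0\le q\le H$.

\textup{(a)} If $q\le s$, then for every design the posterior contracts at rate $\eps_n(s)$ over $\mathcal C^s_q(L,\Delta)$. In particular, it contracts at this rate at every fixed $f_0\in\FH\cap\mathcal C^s(L)$.

\textup{(b)} For a regular design, the exact rate over $\mathcal C^s_q(L,\Delta)$ is
\[
\eps_n(s,q)=\begin{cases}
(\log n/n)^{s/(2s+1)},& q<s+1/(2s),\\[2pt]
n^{-s/(2s+1)}(\log n)^{1/2},& q=s+1/(2s),\\[2pt]
n^{-(2s+1)/(2s+2q+4)},& q>s+1/(2s).
\end{cases}
\]
\end{thm}

With $s=1$, part (a) gives the rate $(\log n/n)^{1/3}$ for every curve in the consistency theorem of Wheeler et al.\ (2016). Each class contains a linear function plus a small H\"older ball, so its minimax rate is the usual $n^{-s/(2s+1)}$ (Stone, 1982). The third case of part (b) is therefore a polynomial loss. For example, with $s=2$ and $q=H=3$ the exact rate is $n^{-5/14}$, against the minimax rate $n^{-2/5}$. Removing the truncation removes this loss.

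\begin{thm}\label{t3}
Let $\lambda_0=0$ and let $H$ be arbitrary.

\textup{(a)} Let $1\le s\le j+1$, $1\le p\le\infty$ and $sp>1$. For every design the posterior contracts at rate $\eps_n(s)$ over $\FH\cap\mathcal B^s_p(L)$. For a regular design this rate is exact.

\textup{(b)} For a regular design, $(\log n/n)^{1/3}$ is the exact rate over $\{f_0\in\FH:\|f_0\|_\infty\le L\}$.
\end{thm}

Part (a) includes the spatially inhomogeneous classes with $p<2$, and part (b) allows jumps. The upper bounds also hold almost surely and for random designs.

\begin{cor}\label{c1}
Fix $f_0$ in one of the classes of Theorem \ref{t2} or \ref{t3}, under the corresponding assumptions, and let $\eps_n$ be the stated rate. For large $A$, the posterior probability in \eqref{upper} tends to zero almost surely. The same holds if the $x_i$ are drawn independently from a distribution $Q$, and $\|f-f_0\|_n$ may then be replaced by $\{\int\min(|f-f_0|,B)^2\,dQ\}^{1/2}$ for any fixed $B>0$. Here $Q$ is arbitrary in parts \textup{(a)}, and has a density bounded away from zero and infinity in parts \textup{(b)}.
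\end{cor}

\textit{Remark:} Convergence in these distances implies convergence in $L_1(Q_n)$ and in $Q$-probability, which are the modes considered by Wheeler et al.\ (2016). The lower bounds use curves that change with $n$. By Theorem \ref{t2}(a), this is unavoidable in the last two cases of Theorem \ref{t2}(b).

\subsection{Bayes Factors for Testing Curve Shapes}

Let $\mathbb H_2$ be the set of curves with fewer than a given number of extrema, let $\mathbb H_1$ be its complement, and suppose that both have positive prior probability. Proposition 2 of Wheeler et al.\ (2016) states that the Bayes factor $BF_{12}$ diverges at a fixed $f_0\in\mathbb H_1$. The rates above allow $f_0$ to approach $\mathbb H_2$.

\begin{prop}\label{p1}
If \eqref{upper} holds, then $BF_{12}\ge\exp(cn\eps_n^2/4)$ with probability tending to one, uniformly over the $f_0\in\mathcal C$ with $\inf_{f\in\mathbb H_2}\|f-f_0\|_n>A\eps_n$.
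\end{prop}

We make no claim about the Bayes factor when $f_0\in\mathbb H_2$.

\appendix
\section*{Appendix 1}
\subsection*{Proofs of results}

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model, the prior, $\sigma_0$, $C_0$ and the parameters of the class. For an interval $I$, $tI$ is the concentric interval $t$ times as long. We use three facts about B-splines of order $j$ (de Boor, 2001, Chs.~IX--XI).
\begin{itemize}
\item[(B1)] They are nonnegative, sum to one and reproduce polynomials of degree less than $j$. Each is supported on $j$ consecutive knot intervals, and $\int B_k=|\supp B_k|/j$.
\item[(B2)] Inserting knots preserves nonnegativity of the coefficients.
\item[(B3)] There is $\Gamma\ge1$, depending only on $j$, such that the coefficient $c_k(S)$ of $B_k$ in a spline $S$ satisfies $|c_k(S)|\le\Gamma\sup_{\supp B_k}|S|$.
\end{itemize}

Let $\|g\|_{r,p,I}\le A$, where $I$ is a fixed interval or $\mathbb R$. For $t\le1$, a near-minimizer $u$ in the definition of this norm has $\|g-u\|_{L_p}\lesssim At^r$. Since $r\le j$, it also has $\|u\|_\infty\lesssim\|u\|_{W^j_p}\lesssim At^{r-j}$. It follows that multiplication by a function with $j$ bounded derivatives is bounded in this norm. Taking $t=|J|^{1/(pj)}$ gives, for intervals $J\subset I$ with $|J|\le1$,
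\begin{equation}\label{local}
\int_J|g|\le|J|^{1-1/p}\|g\|_{L_p(J)}\lesssim A|J|^\gamma,\qquad \gamma=1-\frac1p+\frac r{pj}\in\Big(0,s-\frac1p\Big].
\end{equation}

The first lemma treats the nonnegativity of the coefficients. It uses adaptive bisection in the manner of Birman and Solomyak (1967), with a stopping rule that also asks the function to be locally almost constant in relative terms. That this costs few extra intervals was suggested by the lemma of Colombini et al.\ (1983) on roots of smooth nonnegative functions. The last step is one iteration of the algorithm of Richardson (1972) and Lucy (1974).

\begin{lmma}\label{l2}
Let $sp>1$. Let $g\ge0$ vanish outside $[-1,2]$, with $\|g\|_{r,p,\mathbb R}\le A$, and let $v$ be a weight function with $1\le v\lesssim1$. For each $m\ge1$ there is a partition of $[-2,3]$ into $O(m)$ dyadic intervals, with lengths between $cm^{-s/\gamma}$ and $1$, and a nonnegative combination $S$ of B-splines whose knots are consecutive points of the partition, such that
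\begin{gather*}
\int(g-S)v=0,\qquad\sup_x\Big|\int_{-\infty}^x(g-S)v\Big|\lesssim Am^{-s},\\
\|S\|_\infty\lesssim\min(\|g\|_\infty,Am^{s/\gamma}).
\end{gather*}
\end{lmma}

\begin{proof}
Take $A=1$, $\delta=m^{-s}$ and $\eta=1/\Gamma$. In this proof polynomials have degree less than $j$, and dyadic intervals have length at most one. Call an interval $U$ \emph{flat} if there is a polynomial $P\ge0$ on $U$ with
\[
\max_UP\le(1+\eta)\min_UP,\qquad\int_U|g-P|\le\delta .
\]
Subintervals of flat intervals are flat. Call a dyadic interval $I$ \emph{bad} if $3I$ is not flat. Since $P=0$ is allowed, a bad interval has $\int_{3I}g>\delta$. It therefore lies in $[-2,3]$ and, by \eqref{local}, has length $\gtrsim\delta^{1/\gamma}$.

\emph{Step 1: there are $O(m)$ bad intervals.} Let $e(I)=\min_P\int_{3I}|g-P|$, attained at $P_I$. Fix a dyadic length $\tau$ and take $u$ as above with $t=\tau$. For $|I|=\tau$, Taylor's formula gives
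\[
e(I)\lesssim\tau^{1-1/p}\big\{\|g-u\|_{L_p(3I)}+\tau^j\|u^{(j)}\|_{L_p(3I)}\big\}.
\]
Hence the sequence $\{e(I):|I|=\tau\}$ has $\ell_p$ norm $O(\tau^{s-1/p})$. For $t\le3$ and $p<\infty$ it follows that
\begin{equation}\label{count}
\#\{I:e(I)>t\}\lesssim\sum_\tau\min(\tau^{-1},t^{-p}\tau^{sp-1})\lesssim t^{-1/s}.
\end{equation}
For $p=\infty$ the last bound follows from $e(I)\lesssim|I|^s$. Thus, for a constant $c\le1/2$ chosen below, it is enough to count the bad $I$ with $e(I)\le c\delta$.

For such an $I$, choose $t=2^i\delta$, with $i\ge0$ an integer, so that $t<\int_{3I}g\le2t$. Then $t\le3$. Let $\hat I$ be the largest dyadic interval that contains $I$ and has $e(\hat I)\le ct$. Either $|\hat I|=1$ or the parent of $\hat I$ has $e>ct$. By \eqref{count}, there are $O(t^{-1/s})$ possibilities for $\hat I$ given $t$. The polynomial $P=P_{\hat I}$ satisfies
\begin{equation}\label{poly}
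\frac t2\le\int_{3I}P\le\int_{3I}|P|\le3t,\qquad\sup_{3I}|P-P_I|\lesssim\frac{ct}{|I|}.
\end{equation}
The last inequality follows from $\int_{3I}|P-P_I|\le2ct$ by equivalence of norms on polynomials.

Let $x_I$ be the centre of $I$. There is $\Lambda$, depending only on $j$, such that $|P(x)/P(x_I)-1|\le\eta/8$ on $3I$ if $P$ has no complex zero within $\Lambda|I|$ of $x_I$. In that case \eqref{poly} gives $P(x_I)\ge t/(12|I|)$, and for small $c$ we get $|P_I(x)/P(x_I)-1|\le\eta/4$ on $3I$. Then $P_I$ shows that $3I$ is flat, a contradiction. So $P$ has a zero $\omega$ within $\Lambda|I|$ of $x_I$.

Put $\Phi(\varrho)=\varrho\max_{|z-\omega|\le\varrho}|P(z)|$. Equivalence of norms and \eqref{poly} give $\Phi(|I|)\asymp t$. Since $\Phi(2\varrho)\ge2\Phi(\varrho)$, the triple $(t,\hat I,\omega)$ leaves $O(1)$ possible lengths for $I$, and $O(1)$ positions for each length. As $P$ has fewer than $j$ zeros, the number of these intervals is at most a constant times $\sum_{i\ge0}(2^i\delta)^{-1/s}\lesssim m$.

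\emph{Step 2: a spline with positive coefficients.} Start from the unit dyadic intervals of $\mathbb R$ and bisect until no interval is bad. Call the resulting intervals leaves. Adjacent leaves differ in length by a factor of at most two. Indeed, if a leaf $I'$ were adjacent to a leaf $I$ with $|I'|\le|I|/4$, then its parent $I''$ would satisfy $3I''\subset3I$ and would not be bad.

Divide every leaf into the same number of equal cells, this number being the least power of two that is at least $2j$. There are $O(m)$ cells in $[-2,3]$. Let $B_k$ be the B-splines on the endpoints of all the cells, and $U_k=\supp B_k$. Then $|U_k|\le1/2$. If $E$ is a cell of the leaf $I$, then $U(E)=\bigcup_{U_k\supset E}U_k$ lies in $3I$. So all $U(E)$ and all $U_k$ are flat. Let $P_E$ and $P_k$ be polynomials that show this.

By (B1) and (B3), $c_k(P_k)\ge(1-\Gamma\eta)\min_{U_k}P_k=0$. Put
\[
\beta_k^0=c_k(P_k)+\delta/|U_k|>0,\qquad S_0=\sum_k\beta_k^0B_k .
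\]
If $U_k\supset E$, then $\int_{U_k}|P_k-P_E|\le2\delta$. By (B3) and equivalence of norms, $|\beta_k^0-c_k(P_E)|\lesssim\delta/|U_k|$. Hence $\int_E|S_0-P_E|\lesssim\delta$, and so
\begin{equation}\label{cell}
\int_E|g-S_0|\lesssim\delta\quad\text{for every cell }E.
\end{equation}

\emph{Step 3: matching the mass locally.} The functions $\phi_k=\beta_k^0B_k/S_0$ form a partition of unity. Define
\[
\beta_k=\frac{\int\phi_kgv}{\int B_kv}\ge0,\qquad S=\sum_k\beta_kB_k,\qquad R_k=(\phi_kg-\beta_kB_k)v .
\]
Then $\beta_k=0$ and $R_k=0$ unless $U_k\subset[-2,3]$. Also $(g-S)v=\sum_kR_k$ and $\int R_k=0$. By \eqref{cell},
\[
\int|\phi_kg-\beta_k^0B_k|v=\int\phi_k|g-S_0|v\lesssim\delta .
\]
Consequently $|\beta_k-\beta_k^0|\int B_kv\lesssim\delta$ and $\int|R_k|\lesssim\delta$. Only the $R_k$ with $x$ in the interior of $U_k$ contribute to $\int_{-\infty}^x(g-S)v$, and there are at most $j$ of them. This gives the error bound. Finally, $\beta_k\lesssim|U_k|^{-1}\int_{U_k}g$, which gives both bounds on $\|S\|_\infty$.
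\end{proof}

We next treat the change points. Let $f_0\in\FH\cap\mathcal B^s_p(L)$ have change point set $Z$, let $G=G_\alpha$ be the corresponding polynomial, and put $Z'=Z\cup\{0,1\}$. We use a Whitney decomposition (Stein, 1970, Ch.~VI). Let $\mathcal W$ be the family of maximal dyadic $W\subset[0,1]$ with $\dist(W,Z')\ge100|W|$. These intervals cover $[0,1]\setminus Z'$ and satisfy $\dist(W,Z')\le201|W|$, so there are $O(1)$ of each length. If $5W$ meets $5W'$, then $|W|\asymp|W'|$; hence each $5W$ meets $O(1)$ others. There is a smooth partition of unity $\{\psi_W\}$ on $[0,1]\setminus Z'$, with $\psi_W\ge0$ supported in $3W$ and $|\psi_W^{(l)}|\lesssim|W|^{-l}$ for $l\le j$. Put
\[
A_W=|W|^{1-1/p}\|f_0'\|_{L_p(5W)}+L|W|^{s-1/p}.
\]
By \eqref{local}, $A_W\lesssim|W|^\gamma$. Fix $\rho_0>0$ with $5\cdot11^{H+1}\rho_0<\min(-a,b-1,1/2)$.

\begin{lmma}\label{l3}
Let radii $\rho(z)\in(0,\rho_0]$, $z\in Z'$, be given, with minimum $\rho_*$. Let numbers $m_W\in[1,m_*]$ be given, with $m_W\asymp m_{W'}$ whenever $5W$ meets $5W'$. Then there exist a finite family $\mathcal W_0\subset\mathcal W$, at most $H+2$ intervals $J_i=[z_i-\rho_i,z_i+\rho_i]$ with $z_i\in Z'$ and $\rho_i\asymp\rho(z_i)$, and a local extrema spline $F$ with $F(0)=f_0(0)$, such that the following hold.

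\textup{(a)} For each $W\in\mathcal W_0$ there is $z\in Z'$ with $\rho(z)+\dist(z,W)\lesssim|W|$. In particular, $\#\mathcal W_0\lesssim\log(1/\rho_*)$.

\textup{(b)} With $V_i=\int_{5J_i\cap[0,1]}|f_0'|$,
\[
|F-f_0|\lesssim\sum_{W\in\mathcal W_0}A_Wm_W^{-s}1_{5W}+\sum_iV_i1_{5J_i}.
\]

\textup{(c)} $K\lesssim\sum_{W\in\mathcal W_0}m_W+\log(1/\rho_*)$, the depth is $O\{\log(m_*/\rho_*)\}$, and $|\beta|_1\le(m_*/\rho_*)^C$.

\textup{(d)} If $f_0'$ is bounded, then
\[
|\beta|_1\lesssim\sum_{W\in\mathcal W_0}m_W\sup_{3W}\Big|\frac{f_0'}G\Big|+\sum_i\frac{V_i}{\rho_i\prod_{z\in Z}(|z-z_i|+\rho_i)} .
\]
\end{lmma}

\begin{proof}
\emph{Step 1: clusters.} Start from the intervals $[z-\rho(z),z+\rho(z)]$, $z\in Z'$. Whenever two current intervals $J,J'$ with $|J|\ge|J'|$ satisfy $5J\cap5J'\ne\emptyset$, replace both by $11J$, which contains them. After at most $H+1$ steps we obtain intervals $J_i$ such that the $5J_i$ are disjoint, contain neither $a$ nor $b$, and every original interval lies in some $J_i$.

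Choose smooth $\chi_i$ with values in $[0,1]$, equal to one on $4J_i$, supported in $5J_i$, and with $|\chi_i^{(l)}|\lesssim\rho_i^{-l}$. Put $\chi=1-\sum_i\chi_i$ and $\mathcal W_0=\{W:\chi\psi_W\not\equiv0\}$. For $W\in\mathcal W_0$ there is $x\in3W$ outside every $4J_i$. The point $z\in Z'$ nearest to $x$ satisfies $\rho(z)\le|x-z|\lesssim|W|$, which proves (a). Since $|x-z_i|\ge99|W|$, every $y\in5W$ has $|y-z_i|\ge(94/99)|x-z_i|>3\rho_i$. So $5W$ misses every $3J_i$. If $5W$ meets $5J_i$, then $|W|\lesssim\rho_i$; hence $|(\chi\psi_W)^{(l)}|\lesssim|W|^{-l}$ for $l\le j$. Almost everywhere,
\begin{equation}\label{split}
f_0'=\sum_{W\in\mathcal W_0}\chi\psi_Wf_0'+\sum_i\chi_if_0'.
\end{equation}

\emph{Step 2: moving the change points.} Let $\mu_i=\int_0^1\chi_if_0'$. We have $Gf_0'\ge0$ almost everywhere. So if $\mu_i\neq0$, there is $t_i\in5J_i$ with $\mu_iG(t_i)>0$; if $\mu_i=0$, put $t_i=z_i$. Move each $\alpha_h\in J_i$ to $z_i-2\rho_i$ if $\alpha_h<t_i$, and to $z_i+2\rho_i$ otherwise. The new points lie in $[a,b]$. Let $\tilde G$ be the new polynomial.

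Outside $\bigcup_i3J_i$, each factor keeps its sign and changes by a bounded ratio. So $\tilde G/G\asymp1$ on $5W$ for $W\in\mathcal W_0$, and the zeros of $\tilde G$ are at distance $\gtrsim|W|$ from $5W$. On $J_i$ we have $\mu_i\tilde G\ge0$ and, because the $5J_i$ are disjoint,
\[
|\tilde G|\asymp\prod_{z\in Z}(|z-z_i|+\rho_i).
\]
Take $j$ consecutive dyadic intervals of a common length $\asymp\rho_i$ in $J_i\cap[0,1]$. Let $S_i$ be the multiple of the B-spline on their endpoints for which $\int\tilde GS_i=\mu_i$. Then $S_i\ge0$, and $\|S_i\|_\infty$ is at most a constant times the $i$th term of the second sum in (d). The function $x\mapsto\int_0^x(\chi_if_0'-\tilde GS_i)$ vanishes outside $5J_i$ and is bounded by $2V_i$.

\emph{Step 3: the Whitney pieces.} Fix $W\in\mathcal W_0$, let $x(y)$ be the increasing affine map that takes $[0,1]$ onto $W$, and let $G_W=\min_{5W}|\tilde G|$. By a change of variable, the function $|W|f_0'\{x(y)\}$ has $\|\cdot\|_{r,p,[-2,3]}$ norm at most $A_W$. The function $(G_W\chi\psi_W/\tilde G)\{x(y)\}$ is supported in $[-1,2]$, and its derivatives up to order $j$ are $O(1)$. Their product $g$ is nonnegative and has $\|g\|_{r,p,\mathbb R}\lesssim A_W$.

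Apply Lemma \ref{l2} with $m=m_W$, with $v(y)=|\tilde G\{x(y)\}|/G_W$ on $[-2,3]$ and $v=1$ elsewhere, and put $S_W\{x(y)\}=S(y)/(|W|G_W)$. The function $x\mapsto\int_0^x(\chi\psi_Wf_0'-\tilde GS_W)$ vanishes outside $5W$ and is $O(A_Wm_W^{-s})$. Moreover,
\[
\|S_W\|_\infty\lesssim\min\Big(\sup_{3W}|f_0'/G|,\ m_W^{s/\gamma}|W|^{-H-1}\Big).
\]

\emph{Step 4: the tree.} Call the dyadic intervals used for the $S_i$, and those in the partitions of the $5W$, pieces. Let the tree consist of all dyadic subintervals of $[0,1]$ that strictly contain a piece. The endpoints of all pieces are then knots or end knots. By (B2),
\[
F(x)=f_0(0)+\int_0^x\tilde G\Big(\sum_{W\in\mathcal W_0}S_W+\sum_iS_i\Big)
\]
is a local extrema spline on this tree, and \eqref{split} gives (b).

The interval $5W$ is a union of five dyadic intervals of length $|W|$, from which its partition arises by $O(m_W)$ bisections. Call a member $I$ of the tree \emph{connecting} if it is not one of the intervals so bisected for any $W\in\mathcal W_0$. It then contains one of the five intervals of some $5W$, or a piece of some $S_i$. Hence $\dist(I,Z')\lesssim|I|$ and $|I|\gtrsim\rho_*$, so there are $O\{\log(1/\rho_*)\}$ connecting intervals. This gives the bound on $K$. The bound on the depth follows from the lengths of the pieces.

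If a connecting $I$ has its midpoint in $5W$, then $|I|\gtrsim|W|$, because $\dist(I,Z')\lesssim|I|$. If it has its midpoint in $J_i$, then it contains a piece of $S_i$ or a point outside $3J_i$, so $|I|\gtrsim\rho_i$. Thus $5W$ contains $O(m_W)$ knots and $J_i$ contains $O(1)$ knots. By (B3),
\[
|\beta|_1\lesssim\sum_{W\in\mathcal W_0}m_W\|S_W\|_\infty+\sum_i\|S_i\|_\infty .
\]
This gives (d) and the last part of (c).
\end{proof}

We specialize these bounds to $f_0\in\mathcal C^s_q(L,\Delta)$, taking $p=\infty$. Put $\kappa=\max(q-r,0)$. Let $d_1(x)\le\dots\le d_N(x)$ be the distances from $x$ to the $N$ points of $Z$. Put $D(x)=d_{\ell+1}(x)$ if $N>\ell$, and $D(x)=1$ otherwise. We claim that, for $x,y\in[0,1]$, $0<\varrho\le1$ and $|y-x|\le5\varrho$,
\begin{equation}\label{dd}
|f_0'(y)|\lesssim\min\Big[\{D(x)+\varrho\}^r,\ \{D(x)+\varrho\}^{-\kappa}\prod_{l=1}^N\delta_l\Big],\qquad\delta_l=d_l(x)+\varrho .
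\end{equation}
The continuous function $f_0'$ vanishes on $Z$. Label the points of $Z$ as $u_1,\dots,u_N$ in order of distance from $x$, and write $f_0'[\cdots]$ for divided differences. If $N\le\ell$, then $f_0'(y)=f_0'[y,u_1,\dots,u_N]\prod_l(y-u_l)$ with a bounded divided difference, and \eqref{dd} follows. If $N>\ell$, then
\[
f_0'(y)=\big(f_0'[y,u_1,\dots,u_\ell]-f_0'[u_1,\dots,u_{\ell+1}]\big)\prod_{l\le\ell}(y-u_l),
\]
because the second divided difference is zero. Both divided differences are values of $f_0^{(\ell+1)}/\ell!$ at points within $5\delta_{\ell+1}$ of $x$. Hence $|f_0'(y)|\lesssim\delta_1\cdots\delta_\ell\delta_{\ell+1}^\theta\le\delta_{\ell+1}^r$. Since $\delta_l\ge\Delta/2$ for $l>q$, we also have $\delta_{\ell+1}^\theta\prod_{l>\ell}\delta_l^{-1}\lesssim\delta_{\ell+1}^{-\kappa}$. This proves \eqref{dd}.

Let $D_W$ be the value of $D$ at the centre of $W$, and let $D_i=D(z_i)+\rho_i$. Apply \eqref{dd} at the centre of $W$ with $\varrho=|W|$, and at $z_i$ with $\varrho=\rho_i$. Together with Lemma \ref{l3}(d), this gives
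\begin{equation}\label{holder}
A_W\lesssim|W|D_W^r,\qquad V_i\lesssim\rho_iD_i^r,\qquad|\beta|_1\lesssim\sum_{W\in\mathcal W_0}m_WD_W^{-\kappa}+\sum_iD_i^{-\kappa}.
\end{equation}
The function $D$ is $1$-Lipschitz and $D_W\ge100|W|$. So $D_W\asymp D_{W'}$ when $5W$ meets $5W'$, and all choices of $m_W$ below are admissible in Lemma \ref{l3}. By part (a) of that lemma, for each $W\in\mathcal W_0$ there is $z\in Z'$ with
\begin{equation}\label{active}
\rho(z)\lesssim|W|,\qquad D(z)+\rho(z)\lesssim D_W .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
We may assume that $m$ is large. Apply Lemma \ref{l3} with $\rho(z)=m^{-s/\gamma}$ and $m_W=\lceil m|W|^{\gamma/s}\rceil$. By \eqref{local}, every term in part (b) is $O(m^{-s})$, and $O(1)$ terms are nonzero at any point. Since $\sum_W|W|^{\gamma/s}\lesssim1$, parts (a) and (c) give $K\lesssim m$ and the stated bounds on the depth and on $|\beta|_1$.

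Now let $f_0\in\mathcal C^s_q(L,\Delta)$ with $q\le s$, so that $\kappa\le1$. Define $\rho(z)$ and $m_W$ by
\[
\rho(z)\{D(z)+\rho(z)\}^r=m^{-s},\qquad m_W=\lceil m(|W|D_W^r)^{1/s}\rceil .
\]
Then $m^{-s}\lesssim\rho(z)\le1/m$ and $D_i\gtrsim1/m$. By \eqref{holder} the error is $O(m^{-s})$, and the bounds on $K$ and the depth follow as before. By \eqref{active}, $|W|D_W^r\gtrsim m^{-s}$ on $\mathcal W_0$, so rounding changes $m_W$ by a bounded factor. Therefore
\[
m_WD_W^{-\kappa}\lesssim m|W|^{1/s}D_W^{r/s-1}=m(|W|/D_W)^{1/s}\le m .
\]
As $\#\mathcal W_0\lesssim\log m$, \eqref{holder} gives $|\beta|_1\lesssim m\log m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
(i) Bounds of this kind are familiar for Bayesian trees (Ro\v ckov\'a and Saha, 2019). There are at most $4^k$ trees with $k$ members. At most $2\surd k$ members have depth at most $(\log_2k)/2$, and every other member is born with probability at most $k^{-1/2}$. Hence $\Pi(K=k)\le4^kk^{-(k-2\surd k)/2}$, and we sum over $k$.

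(ii) Given $\pi$ and $\lambda>\lambda_0$, we have $E\exp(\lambda_0\beta_k/2)\le2$. So $E\exp(\lambda_0|\beta|_1/2)\le E2^{K+j}$, which is finite by (i). Now apply Markov's inequality.

(iii) Put $t=n^{-C_1-2}$. Require that the tree equals that of $F$, that $\pi\le1/2$, and that $\lambda\in[\lambda_0+t,\lambda_0+2t]$. Require also that each change point parameter is within $t$ of its value in $F$, and that the $k$th coefficient lies in $[\beta_k,\beta_k+t]$ for all $k\ge0$, where the $\beta_k$ are those of $F$. By (B1), we then have $\|f-F\|_\infty\lesssim t(1+|\beta|_1)$, so $\|f-F\|_\infty\le1/n$ for large $n$.

The tree is determined by $2K$ Bernoulli outcomes, each of probability at least $n^{-C}$. The conditions on $\pi$, $\lambda$, $\alpha$ and the intercept have probability at least $n^{-C}$. The condition on the $k$th coefficient, $k\ge1$, has conditional probability at least $(t^2/2)\exp\{-(\lambda_0+2t)(\beta_k+t)\}$. Multiplying these bounds gives the result.
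\end{proof}

The next lemma is a form of the prior mass argument of Ghosal and van der Vaart (2007). We prove it directly, because we have no exponential tail bound for $\sigma$, nor for the coefficients when $\lambda_0=0$. The use of its second statement for lower bounds follows Castillo (2008).

\begin{lmma}\label{l4}
Let $\eps_n\to0$, with $n\eps_n^2$ at least a positive power of $n$. Suppose that $\Pi(\|f-f_0\|_n\le C_1\eps_n)\ge\exp(-C_1n\eps_n^2)$ for all $f_0\in\mathcal C$ and large $n$. Then \eqref{upper} holds. Moreover, there are $C_2,c>0$ such that, for large $n$, all $f_0\in\mathcal C$ and all parameter sets $\mathcal E$,
\[
\Pi(\mathcal E)\le\exp(-C_2n\eps_n^2)\quad\text{implies}\quad E_{f_0}\Pi(\mathcal E\mid Y)\le\exp(-cn\eps_n^2).
\]
The constants do not depend on the design.
\end{lmma}

\begin{proof}
Write $\eps=\eps_n$. Between knots, \eqref{lx} is a polynomial of degree at most $j+H$. So, for a given tree, $u=(f-f_0)/\sigma_0$ lies in a linear space of dimension $O(K)$. Let $P$ be the orthogonal projection onto this space, evaluated at the design. There are at most $4^{n\eps^2+1}$ trees with $K\le n\eps^2$, and $\mathrm{pr}(\chi^2_d>x)\le2^{d/2}e^{-x/4}$. Hence, outside an event of probability at most $\exp(-cn\eps^2)$, we have $\|P\xi\|_n\le C\eps$ for all these trees, and $\nu=\|\xi\|_n^2$ satisfies $|\nu-1|\le\eps$. We work on the complement of that event.

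Put $z=\|\xi-u\|_n^2$, $t=\sigma_0^2/\sigma^2$ and $\Psi(x)=x-1-\log x$. The likelihood ratio $R$ of $(f,\sigma)$ to $(f_0,\sigma_0)$ satisfies
\[
\frac2n\log R=\log t-tz+\nu=\Psi(\nu)-\Psi(tz)-\log\frac z\nu .
\]
Here $0\le\Psi(\nu)\lesssim\eps^2$ and, when $K\le n\eps^2$,
\[
\tfrac12\|u\|_n^2-C\eps^2\le z-\nu\le2\|u\|_n^2+C\eps^2 .
\]
Thus $\log R\ge-Cn\eps^2$ if $K\le n\eps^2$, $\|f-f_0\|_n\le C_1\eps$ and $|\sigma-\sigma_0|\le\eps$. By Lemma \ref{l1}(i), $\Pi(K>n\eps^2)\le\exp(-cn\eps^2\log n)$. The assumption therefore gives $\int R\,d\Pi\ge\exp(-C_3n\eps^2)$ for some $C_3$. Since $E_{f_0}\int_{\mathcal E}R\,d\Pi=\Pi(\mathcal E)$, the second statement follows with $C_2=C_3+1$. It applies in particular to $\mathcal E=\{K>n\eps^2\}$.

Now let $K\le n\eps^2$, let $A$ be a large constant, and let $n$ be large. If $\|u\|_n>A\eps$, then $\log(z/\nu)\ge cA^2\eps^2$. If $\|u\|_n\le A\eps$ and $|\sigma-\sigma_0|>A\eps$, then $|z-1|\le2\eps$, so $|tz-1|\ge cA\eps$ and $\Psi(tz)\ge cA^2\eps^2$. The constants $c$ do not depend on $A$. In both cases $R\le\exp\{-(C_3+1)n\eps^2\}$ for large $A$, which proves \eqref{upper}.
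\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{t2} and \ref{t3}]
By Lemmas \ref{l1}(iii) and \ref{l4}, it is enough to find, for each $f_0$, a local extrema spline $F$ with bounded intercept, depth $O(\log n)$ and $|\beta|_1\le n^C$, such that
\begin{equation}\label{cost}
n\|F-f_0\|_n^2+K\log n+\lambda_0|\beta|_1\lesssim n\eps_n^2 .
\end{equation}
For Theorems \ref{t2}(a) and \ref{t3}(a), use Theorem \ref{t1} with $m=(n/\log n)^{1/(2s+1)}$.

\emph{Theorem \ref{t2}(b).} By part (a) we may assume $q>s$, so that $\kappa=q-s+1>1$. Put $w=n^{-1/(2s+1+\kappa)}$, which satisfies $nw^{2s+1}=w^{-\kappa}$. Write $X_W=|W|^3D_W^{2r}$ and $c_W=\log n+D_W^{-\kappa}$. Apply Lemma \ref{l3} with
\[
\rho(z)^3\{D(z)+\rho(z)\}^{2r}=w^{2s+1},\qquad m_W=\big\lceil(nX_W/c_W)^{1/(2s+1)}\big\rceil .
\]
Since $3+2r=2s+1$, we have $n^{-1/3}\lesssim\rho(z)\le w$ and $D_i\gtrsim w$. Also $m_W\le n$, so the depth and $|\beta|_1$ are as required. Regularity gives $Q_n(5W)\lesssim|W|$ on $\mathcal W_0$ and $Q_n(5J_i)\lesssim\rho_i$. By \eqref{holder}, $n\rho_iV_i^2+D_i^{-\kappa}\lesssim w^{-\kappa}$. The left side of \eqref{cost} is therefore at most a constant times
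\[
w^{-\kappa}+\log^2n+\sum_{W\in\mathcal W_0}(nX_Wm_W^{-2s}+m_Wc_W),
\]
and each term of the sum is at most $2(nX_W)^{1/(2s+1)}c_W^{2s/(2s+1)}+c_W$.

Group the $W\in\mathcal W_0$ by the power of two $d$ for which $d\le D_W<2d$. By \eqref{active}, $X_W\gtrsim w^{2s+1}$. Hence $w\lesssim d\le1$ and $(w/d)^{(2s+1)/3}\lesssim|W|/d\le1$. A group thus has $O\{\log(2+d/w)\}$ members, and the sum of $X_W^{1/(2s+1)}$ over it is $O(d)$. In particular $\sum_{W\in\mathcal W_0}c_W\lesssim\log^2n+w^{-\kappa}$, and the left side of \eqref{cost} is at most a constant times
\[
n\eps_n(s)^2+w^{-\kappa}+n^{1/(2s+1)}\sum_{w\lesssim d\le1}d^{\,1-2s\kappa/(2s+1)} .
\]
The exponent of $d$ is positive, zero or negative according as $q$ is below, at or above $s+1/(2s)$. The last term is accordingly $O(n^{1/(2s+1)})$, $O(n^{1/(2s+1)}\log n)$ or $O(w^{-\kappa})$. In the first two cases $w^{-\kappa}\le n^{1/(2s+1)}$, and in the third $w^{-\kappa}=n\eps_n(s,q)^2$. This proves \eqref{cost}.

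\emph{Theorem \ref{t3}(b).} Let $m=(n/\log n)^{1/3}$, and let $V(I)$ be the variation of $f_0$ on $I$, so that $V([0,1])\le2L(H+1)$. Starting from $[0,1]$, bisect $I$ as long as $|I|V(I)^2>m^{-3}$. At depth $N$, at most $\min(2^N,Cm^{3/2}2^{-N/2})$ intervals are bisected. This leaves $O(m)$ intervals, each of length $\gtrsim m^{-3}=\log n/n$.

Let $I$ be a final interval over which $f_0$ has a nonzero increment. At some interior point $t_I$, the polynomial $G$ has the sign of this increment. Move the $\alpha_h$ interior to $I$ to its left or right endpoint, according to their side of $t_I$. The new polynomial has the sign of the increment throughout the interior of $I$, and its sign outside $I$ is unchanged. Do this for all such $I$. In the middle third of each, place a B-spline on $j$ dyadic intervals of length $\asymp|I|$, with the nonnegative coefficient that reproduces the increment. This coefficient is $O(|I|^{-H-1})$.

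With intercept $f_0(0)$, the resulting $F$ has $K\lesssim m$. It agrees with $f_0$ at the endpoints of each final interval and is monotone in between. So $|F-f_0|\le V(I)$ on $I$, and regularity gives $\|F-f_0\|_n^2\lesssim\sum_I|I|V(I)^2\lesssim m^{-2}$. Since $\lambda_0=0$, \eqref{cost} follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{t2} and \ref{t3}]
The hypothesis of Lemma \ref{l4} has just been verified for each class, and its constant $C_2$ is common to all $f_0$ in the class. So \eqref{lower} follows if, for every large constant $T$, we find $f_0=f_{0,n}$ in the class and $c_T>0$ such that, for large $n$,
\begin{equation}\label{small}
\Pi(\|f-f_0\|_n\le c_T\eps_n)\le\exp(-cTn\eps_n^2),
\end{equation}
with $c$ independent of $T$. Implicit constants below do not depend on $T$. By symmetry we take $M>0$. Then $\FH$ contains every function with at most $H$ changes of direction whose last monotone stretch is nondecreasing.

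\emph{Forcing knots.} Fix a smooth $\phi$, supported in $(0,1)$ and bounded by one, that equals $+1$ and $-1$ alternately on $j+H+3$ disjoint intervals. For a cell $E=[x_E,x_E+h_E]$ put $\phi_E(x)=c_1h_E^s\phi\{(x-x_E)/h_E\}$, and call the images of those intervals the plateaus of $E$. We use curves
\[
f_0=c_2\Big(f_*+\sum_E\phi_E\Big),
\]
where the cells have disjoint interiors and, on each cell, $f_*^{(j+H+1)}$ is either identically zero or nowhere zero. The $\mathcal C^s$ norm of $\sum_E\phi_E$ is bounded whatever the cells, so the small constants $c_1,c_2$ can be fixed independently of $n$ and $T$.

Say that $f$ \emph{fits} $E$ if each plateau contains a point where $|f-f_0|<c_1c_2h_E^s$. Then $f-c_2f_*$ changes sign at least $j+H+2$ times in $E$. By Rolle's theorem, $f$ cannot be a polynomial of degree at most $j+H$ on $E$. So a fitted cell has a knot in its interior. If $f$ does not fit $E$, and $h_E\ge n^{-1/2}$ as will be the case, then regularity shows that the interior of $E$ contributes $\gtrsim h_E^{2s+1}$ to $\|f-f_0\|_n^2$.

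\emph{The rate $\eps_n(s)$.} Take $f_*(x)=x$ and $m=\lceil T(n/\log n)^{1/(2s+1)}\rceil$ equal cells. For small $c_1,c_2$, the curve $f_0$ is increasing and belongs to each class of smoothness $s$; for Theorem \ref{t3}(b), take $s=1$. If $\|f-f_0\|_n\le cm^{-s}$ with $c$ small, then at least half of the cells are fitted, so $K\ge m/2$. Lemma \ref{l1}(i) gives \eqref{small}. This settles Theorem \ref{t3} and the first case of Theorem \ref{t2}(b).

\emph{Forcing change points.} In the remaining cases $q\ge2$ and $\kappa=q-s+1$. Fix a smooth $\zeta$, supported in $(0,1)$, with exactly $q$ changes of direction and with its last stretch nondecreasing. There are $q+2$ points in $(0,1)$ at which the successive differences of $\zeta$ are nonzero and alternate in sign. Put $\zeta_w(x)=w^s\zeta(x/w)$, where $n^{-1/2}\le w\le1$.

Suppose that $f_0=c_2\zeta_w$ on $[0,w]$ and that $\|f-f_0\|_n\le cw^{s+1/2}$. Surround each of the $q+2$ rescaled points by an interval whose length is a small fixed multiple of $w$. By regularity, each of these intervals contains a design point where $|f-f_0|\lesssim cw^s$. For small $c$, it follows that $f$ has $q+1$ successive increments in $[0,w]$ of alternating sign and of size $\gtrsim w^s$. In the representation \eqref{lx} of $f$, the polynomial $G_\alpha$ therefore has at least $q$ zeros in $[0,w]$, and
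\begin{equation}\label{forced}
|G_\alpha(x)|\lesssim(x+w)^q\qquad(0\le x\le1).
\end{equation}

\emph{The case $q>s+1/(2s)$.} Take $w=(Tn\eps_n^2)^{-1/\kappa}$ and $f_0=c_2\zeta_w$. Then $w^{s+1/2}=T^{-(2s+1)/(2\kappa)}\eps_n$. If $\|f-f_0\|_n\le cw^{s+1/2}$, then \eqref{forced} gives
\[
w^s\lesssim\int_0^w|G_\alpha|S\lesssim w^{q+1}|\beta|_1 .
\]
Hence $|\beta|_1\gtrsim w^{-\kappa}=Tn\eps_n^2$, and Lemma \ref{l1}(ii) gives \eqref{small}.

\emph{The case $q=s+1/(2s)$.} Now $s$ is not an integer and $\kappa=1+1/(2s)$. Take
\[
w=\eps_n^{2/(2s+1)},\qquad m=Tn^{1/(2s+1)},\qquad f_*(x)=\zeta_w(x)+(x-w)_+^s .
\]
For each power of two $y\in[2w,1/2]$, divide $[y,2y]$ into $\lceil my^\kappa\rceil$ equal cells, and give each of them the weight $y^{-\kappa}$. We have $my^\kappa\ge m\eps_n^{1/s}\ge1$, and the number of values of $y$ is $\asymp\log n$. So the total weight is $\asymp m\log n=Tn\eps_n^2$. Also $h_E\le y$ and $h_E^{2s+1}\asymp m^{-2s-1}y^{-\kappa}$. On $[y,2y]$ we have $f_*'\asymp y^{s-1}$. Thus, for small $c_1,c_2$, the curve $f_0$ increases on $[w,1]$ and lies in $\mathcal C^s_q(L,\Delta)$.

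Let $\|f-f_0\|_n\le c_T\eps_n$. The cells that are not fitted have total weight at most a constant times $m^{2s+1}c_T^2\eps_n^2=c_T^2T^{2s}m\log n$. For small $c_T$, the fitted cells therefore have total weight $\gtrsim m\log n$, and \eqref{forced} holds.

On a fitted cell $E\subset[y,2y]$, the function $f$ increases by $\gtrsim h_Ey^{s-1}$ between its fitting points in the first and last plateaus, provided $c_1$ is small. By \eqref{forced}, $S\gtrsim y^{s-1-q}=y^{-\kappa}$ at some interior point of $E$. By (B1), some B-spline that is nonzero there has a coefficient $\gtrsim y^{-\kappa}$. Since every fitted cell has an interior knot, one B-spline serves at most $j+1$ fitted cells. Hence $|\beta|_1\gtrsim m\log n=Tn\eps_n^2$, and Lemma \ref{l1}(ii) gives \eqref{small}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The right side of \eqref{upper} is summable, which gives almost sure convergence. For a random design we condition on the $x_i$. If $Q$ has a density bounded away from zero and infinity, then the design is almost surely regular for all large $n$, with a nonrandom $C_0$. This follows from the Borel--Cantelli lemma and Chernoff's bound, applied to the cells of a grid whose mesh is a large multiple of $\log n/n$.

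To change the distance we use Theorems 9.4, 9.5 and 11.2 of Gy\"orfi et al.\ (2002). They imply the following, where $\bar u$ is $u$ truncated to $[-B,B]$: for a linear space $V$ of dimension $d\ge1$ and $0<t<B$,
\[
\mathrm{pr}\big\{\|\bar u\|_{L_2(Q)}>2\|\bar u\|_n+t\text{ for some }u\in V\big\}\le(CB/t)^{Cd}e^{-nt^2/(288B^2)} .
\]
By Lemmas \ref{l1}(i) and \ref{l4}, the posterior probability of $K>k_n=Cn\eps_n^2/\log n$ tends to zero almost surely when $C$ is large. Apply the display, with $t$ a large multiple of $\eps_n$, to the spaces in the proof of Lemma \ref{l4} for the at most $4^{k_n+1}$ trees with $K\le k_n$. The total probability is at most $\exp(-n\eps_n^2)$, which is summable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
By \eqref{upper} and Markov's inequality, $\Pi(\mathbb H_2\mid Y)\le\exp(-cn\eps_n^2/2)$ with probability at least $1-\exp(-cn\eps_n^2/2)$. The Bayes factor is the posterior odds divided by the fixed prior odds.
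\end{proof}

\begin{thebibliography}{99}
\bibitem{bs} Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 331--355.
\bibitem{chz} Cao, J., He, S. and Zhang, B. (2025). Functional BART with shape priors: a Bayesian tree approach to constrained functional regression. arXiv:2502.16888.
\bibitem{ca} Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.} 2, 1281--1299.
\bibitem{cg} Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. \emph{Electron. J. Statist.} 15. arXiv:2008.01244.
\bibitem{cjs} Colombini, F., Jannelli, E. and Spagnolo, S. (1983). Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. \emph{Ann. Scuola Norm. Sup. Pisa} 10, 291--312.
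\bibitem{db} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\bibitem{dbd} de Boor, C. and Daniel, J. W. (1974). Splines with nonnegative B-spline coefficients. \emph{Math. Comp.} 28, 565--568.
\bibitem{dl} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem{gv} Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35, 192--223.
\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{han} Han, Q. (2021). Oracle posterior contraction rates under hierarchical priors. \emph{Electron. J. Statist.} 15. arXiv:1704.07513.
\bibitem{ls} Leviatan, D. and Shadrin, A. (1997). On monotone and convex approximation by splines with free knots. \emph{Ann. Numer. Math.} 4, 415--434.
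\bibitem{li} Li, M., Liu, Z., Yu, C.-H. and Vannucci, M. (2024). Semiparametric Bayesian inference for local extrema of functions in the presence of noise. \emph{J. Am. Statist. Assoc.} 119. arXiv:2103.10606.
\bibitem{lu} Lucy, L. B. (1974). An iterative technique for the rectification of observed distributions. \emph{Astron. J.} 79, 745--754.
\bibitem{ppn} Price, M., Pati, D. and Ning, N. (2025). Stationary point constrained inference via diffeomorphisms. arXiv:2512.08735.
\bibitem{ri} Richardson, W. H. (1972). Bayesian-based iterative method of image restoration. \emph{J. Opt. Soc. Am.} 62, 55--59.
\bibitem{rs} Ro\v ckov\'a, V. and Saha, E. (2019). On theory for BART. \emph{Proc. Mach. Learn. Res.} 89, 2839--2848.
\bibitem{sg} Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scand. J. Statist.} 42, 1194--1213.
\bibitem{ste} Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
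\bibitem{sto} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem{wdh} Wheeler, M. W., Dunson, D. B. and Herring, A. H. (2016). Bayesian local extrema splines. arXiv:1604.01064.
\end{thebibliography}

\end{document}
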